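\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.08in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dR}{d_{\mathrm R}}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Large deficits in Gaussian H\"older inequalities]{Large deficits in continuous H\"older and reverse H\"older inequalities for scalar Gaussian families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

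\begin{abstract}
We study functions that miss the sharp constant in the continuous Gaussian H\"older or reverse H\"older inequality by a large factor. We consider isotropic, irreducible families of one-dimensional projections of a Gaussian vector in $\R^n$, $n\ge2$. If the measure of directions has a part of positive dimension, we prove that the logarithmic deficit is at least $cR-C$, where $R$ is a R\'enyi divergence from the Gaussian extremizers. The linear order is optimal, and the estimate fails whenever the measure of directions is purely atomic. A bound on the deficit still implies a bound on $R$ if the directions are not projectively equivalent to algebraic ones. For finitely many directions this condition is also necessary. For nonatomic measures of directions, the deficit can grow arbitrarily slowly with $R$.
\end{abstract}
\maketitle

\section{Introduction}

Let $u_1,u_2,u_3$ be unit vectors in the plane with sum zero. A case of the sharp Young inequality \cite{Beckner,BL} states that
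\begin{equation}\label{eq:young}
\int_{\R^2}\prod_{i=1}^3 f_i(\langle u_i,z\rangle)^{2/3}\,dz\le1
\end{equation}
for all probability densities $f_i$ on $\R$. Equality requires Gaussian densities, and a value near one requires nearly Gaussian densities. The value $2/5$ carries no such information. It is exceeded by densities spread over thin neighborhoods of long arithmetic progressions, and these are almost singular to every Gaussian.

Chen, Dafnis, and Paouris \cite{CDP} placed \eqref{eq:young} among the H\"older and reverse H\"older inequalities for correlated Gaussian vectors. The lower bounds belong to the inverse Brascamp--Lieb theory of Barthe and Wolff \cite{BW}. Barthe \cite{BartheC} extended the geometric upper bound from finitely many directions to an isotropic measure on the sphere. Recently, Li and Huang \cite{LH} treated measurable families in both the forward and the mixed-sign reverse setting, and found all cases of equality. They also showed that both inequalities follow from earlier comparison principles by approximation.

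Much is known near equality when the family is finite and the exponents are positive. Following work of Christ \cite{Christ} and of Bennett and Christ \cite{BC}, Ammari \cite{Ammari} proved that the deficit of an extremizable Brascamp--Lieb inequality controls the squared Hellinger distance to the extremizers. Ammari and Figalli \cite{AF} extended this theory to data without extremizers. Since the Hellinger distance is bounded, these estimates become empty once the deficit exceeds a constant. In that range, Christ's description for Young's inequality is in terms of generalized progressions \cite{Christ}.

We ask when the Gaussians themselves govern the inequalities of \cite{LH} at large deficits. We work with scalar families that are isotropic and irreducible, so that the extremizers are the marginals of the laws $N(b,\sigma^2I)$. Let $D$ be the absolute value of the logarithm of the ratio of the two sides. Let $R$ be the integrated R\'enyi divergence of order $1/2$ from the extremizers. Theorem~\ref{thm:linear} shows that
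\begin{equation}\label{eq:intro}
D\ge cR-C
\end{equation}
in both the forward and the reverse case, as soon as some part of the measure of directions has positive dimension. Theorem~\ref{thm:examples} shows that no such family satisfies a superlinear bound, and that no finite family satisfies \eqref{eq:intro}, whatever the constants. Thus continuous families admit an improvement that has no finite counterpart. Theorem~\ref{thm:qual} concerns the weaker property that bounded $D$ implies bounded $R$. A finite family has this property exactly when its directions are not projectively algebraic.

The estimate \eqref{eq:intro} is related to Bourgain's projection theorem \cite{Bourgain} and its extensions by He \cite{He} and Shmerkin \cite{Shmerkin}. Those theorems concern sets discretized at a scale $\delta$, and their hypotheses and gains are powers of $\delta$. Our functions have no distinguished scale, and the number of scales they occupy is not controlled by $D$, so we need estimates that lose nothing in the number of scales. Corollary~\ref{cor:sets} records the resulting statement for sets. For finite sets, the growth of $A+tA$ with $t$ transcendental was studied by Konyagin and {\L}aba \cite{KLaba} and by Conlon and Lim \cite{CL}. Our atomic examples use the construction of \cite{KLaba}.

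The proofs first pass from the functions to a random vector whose projections have nearly equal entropies. Tao's entropy form of the Balog--Szemer\'edi--Gowers lemma \cite{Tao} then produces real random variables $U$ for which $U+tU'$ has small entropy for many $t$. In positive dimension, we enlarge this set of $t$ to one of positive length by the argument of O'Regan, Shmerkin, and Wang \cite{OSW}, which builds on Edgar and Miller \cite{EM}. An $L^2$ estimate then confines $U$ to few intervals. In the transcendental case we use Freiman's theorem and show that the resulting progression is covered by few intervals.

Because of the additive constant, \eqref{eq:intro} does not contain the stability results for small deficits. We do not treat fibers of dimension greater than one, or families that are not isotropic.

Section~2 states the results. Section~3 collects entropy inequalities, and Section~4 converts the deficit into an entropy bound. Section~5 proves the one-dimensional estimates, from which Section~6 derives the lower bounds. The examples are in Section~7.

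\section{Notation and main results}

Let $\mu$ be a finite measure on a standard Borel space $\Omega$, and let $n\ge2$. Fix measurable maps $s\mapsto u_s\in S^{n-1}$ and $p:\Omega\to\R$, with $|p|$ bounded above and away from zero. The covariance operator $\mathcal C$ and the exponent operator $\mathcal P$ on $L^2(\mu)$ are defined by
\[
\langle\mathcal C\phi,\phi\rangle=\Bigl|\int_\Omega \phi(s)u_s\,d\mu(s)\Bigr|^2,
\qquad
\langle\mathcal P\phi,\phi\rangle=\int_\Omega p\,\phi^2\,d\mu .
\]
The family is \emph{forward} if $p>0$ and $\mathcal P\ge\mathcal C$, and \emph{reverse} if $\mathcal C\ge\mathcal P$. This is the setting of \cite{LH} with one-dimensional fibers. Put $d\theta=p^{-1}d\mu$. We call a forward or reverse family \emph{admissible} if it has the following two properties.
\begin{enumerate}
\item It is \emph{isotropic}: $\int_\Omega u_s\otimes u_s\,d\theta(s)=I$. In particular, $\theta(\Omega)=n$.
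\item It is \emph{irreducible}: there is no subspace $\{0\}\ne E\ne\R^n$ such that $u_s\in E\cup E^\perp$ for almost every $s$.
\end{enumerate}

An \emph{input} is a jointly measurable family $f=(f_s)$ of probability densities on $\R$, with $f_s>0$ almost everywhere when $p(s)<0$. Set
\[
F(z)=\exp\int_\Omega\log f_s(\langle u_s,z\rangle)\,d\theta(s),
\qquad
\mathcal I(f)=\int_{\R^n}F(z)\,dz .
\]
The function $s\mapsto\log^+f_s(\langle u_s,z\rangle)$ is $|\theta|$-integrable for almost every $z$. In the reverse case, $\{p>0\}$ is a finite set of atoms \cite[Lemma~3.1]{LH}, and we set $F(z)=0$ if the factor of one of these atoms vanishes.

Write $\varphi_{a,\sigma}$ for the density of $N(a,\sigma^2)$. By isotropy, $\mathcal I(f)$ is the Gaussian integral of the product $F_+$ or $F_-$ that \cite{LH} forms from $g_s=f_s/\varphi_{0,1}$. By \cite[Theorems~2.1, 2.2, and~8.1]{LH}, an admissible family satisfies $\mathcal I(f)\le1$ in the forward case and $\mathcal I(f)\ge1$ in the reverse case, with equality exactly for the inputs $f_s=\varphi_{\langle u_s,b\rangle,\sigma}$. We define
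\[
D(f)=|\log\mathcal I(f)|,
\qquad
R(f)=\inf_{b\in\R^n,\ \sigma>0}\int_\Omega
\Bigl(-2\log\int_\R\sqrt{f_s\,\varphi_{\langle u_s,b\rangle,\sigma}}\,dx\Bigr)d|\theta|(s).
\]
Both quantities lie in $[0,\infty]$.

The \emph{measure of directions} $\lambda$ is the image of $|\theta|$ under $s\mapsto u_s$. It has a \emph{part of positive dimension} if there are a nonzero measure $\lambda_0\le\lambda$ and $A,\alpha>0$ such that
\begin{equation}\label{eq:frostman}
\lambda_0(B(u,r))\le Ar^\alpha\qquad\text{for all }u\text{ and all }r>0 .
\end{equation}
The family is \emph{defined over} a field $\F\subset\R$ if, in some basis of $\R^n$, almost every $u_s$ is a real multiple of a vector with coordinates in $\F$. It is \emph{algebraic} if it is defined over the real algebraic numbers. In that case $\lambda$ is purely atomic. Outside Section~5, positive constants $c,C$ depend only on the family.

\begin{theorem}[Linear lower bound]\label{thm:linear}
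Assume that the family is admissible and that $\lambda$ has a part of positive dimension. Then $R(f)\le C(1+D(f))$ for every input. Equivalently,
\[
\mathcal I(f)\le Ce^{-cR(f)}\quad\text{in the forward case},
\qquad
\mathcal I(f)\ge C^{-1}e^{cR(f)}\quad\text{in the reverse case}.
\]
\end{theorem}

\begin{theorem}[Bounded deficits]\label{thm:qual}
Assume that the family is admissible and not algebraic. Then
\begin{equation}\label{eq:qual}
\sup\{R(f):D(f)\le D_0\}<\infty\qquad\text{for every }D_0\in[0,\infty) .
\end{equation}
In particular, \eqref{eq:qual} holds for every admissible family for which $\lambda$ has a nonzero nonatomic part. An admissible family with finitely supported $\lambda$ satisfies \eqref{eq:qual} if and only if it is not algebraic.
\end{theorem}

For instance, take the four directions in the plane with slopes $0,\infty,t,-1/t$, each with $\theta$-mass $1/2$. Their cross-ratio shows that \eqref{eq:qual} holds exactly when $t$ is transcendental.

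\begin{theorem}[Limits of the improvement]\label{thm:examples}
In each of the following situations there are inputs $f^j$ and numbers $r_j\to\infty$ with $R(f^j)\ge r_j$ and with the stated deficit.
\begin{enumerate}
\item[(i)] For every admissible family, $D(f^j)\le Cr_j$.
\item[(ii)] For every admissible family with purely atomic $\lambda$, $D(f^j)=o(r_j)$.
\item[(iii)] For every admissible family with finitely supported $\lambda$ that is defined over a field of finite transcendence degree $m\ge0$, $D(f^j)\le Cr_j^{m/(m+1)}$.
\item[(iv)] Given a nondecreasing unbounded function $\omega$ on $[0,\infty)$, one has $D(f^j)\le\omega(r_j)$ for some admissible forward family in $\R^2$ with nonatomic $\lambda$, and for some admissible reverse family in $\R^2$ whose negative-exponent directions have a nonatomic distribution.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sets}
Assume the hypotheses of Theorem~\ref{thm:linear} in the forward case. Every compact set $E\subset\R^n$ of Lebesgue measure $|E|=1$ satisfies
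\[
\exp\int_\Omega\log|\langle u_s,E\rangle|\,d\theta(s)
\ge c\Bigl(\sup_x|E\cap B(x,1)|\Bigr)^{-c}.
\]
\end{corollary}

\section{Entropy facts}

We write $h$ for differential entropy, $H$ for Shannon entropy, and $\KL$ for relative entropy. A random vector is \emph{regular} if its density is bounded and compactly supported. Its surjective linear images are then regular, as are almost all conditional laws of some coordinates given the others. Entropy is continuous under $L^1$ convergence of densities with a common bound and a common compact support. An integer-valued variable $J$ satisfies $H(J)\le\E|J|+1$.

We recall two inequalities from the entropy sumset calculus \cite{Tao,KM,GMT}. If $U,V,W$ are independent and regular, then
\begin{equation}\label{eq:KV}
h(U+V)\le h(U+V+W)\le h(U+W)+h(V+W)-h(W).
\end{equation}
The second inequality is $I(U;U+V+W)\le I(U;U+W)$. Next, let $S,T$ be bounded and possibly dependent, with $S-T$ regular, and let $W$ be regular and independent of $(S,T)$. Then
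\begin{equation}\label{eq:triangle}
h(S-T)+h(W)\le h(S-T,S-W)\le h(S-W)+h(T-W).
\end{equation}

The Ruzsa distance between the laws of regular real variables is
\[
\dR(U,V)=h(U-V)-\tfrac12h(U)-\tfrac12h(V),
\]
computed with independent copies. It is symmetric and invariant under a common dilation. It satisfies $|h(U)-h(V)|\le2\dR(U,V)$, and by \eqref{eq:triangle} it obeys the triangle inequality. With $U'$ an independent copy of $U$, put
\[
\psi_U(t)=h(U+tU')-h(U),\qquad t\in\R .
\]
This function is continuous and nonnegative, and $\psi_U(t)=\dR(U,-tU)+\frac12\log|t|$ for $t\ne0$. The first part of the next lemma is standard sum-product calculus; compare \cite{MO}.

\begin{lemma}\label{lem:psi}
Let $U$ be regular with density $\rho$, let $q_t$ be the density of $U+tU'$, and write $\psi=\psi_U$. Then
\begin{equation}\label{eq:ring}
\psi(st)\le\psi(s)+\psi(t),\qquad
\psi(s+t)\le\psi(s)+\psi(t)+\psi(-1),
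\end{equation}
and $\psi(1/t)=\psi(t)-\log|t|$ for $t\ne0$. In particular, $\psi(1)\le2\psi(-1)$. Moreover,
\begin{equation}\label{eq:flat}
\E|\log \rho(U)-\log q_t(U+tU')|\le\psi(t)+2,\qquad
\E|\log \rho(U)+h(U)|\le2\psi(1)+4 .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:ring} we may assume $st\ne0$. Let $U''$ be a third independent copy. The first inequality is \eqref{eq:KV} for $U$, $stU'$, and $sU''$. Applying \eqref{eq:triangle} to $S=U+sU'$, $T=-tU'$, $W=U''$, and then \eqref{eq:KV}, gives
\[
h(U+(s+t)U')\le h(U+sU'-U'')+\psi(t)\le h(U)+\psi(s)+\psi(-1)+\psi(t).
\]
The formula for $\psi(1/t)$ follows by dilation.

The variable $\zeta=\log \rho(U)-\log q_t(U+tU')$ has mean $\psi(t)$ and satisfies $\E e^{-\zeta}\le1$. Its negative part therefore has mean at most one, which proves the first bound in \eqref{eq:flat}. For $t=1$, symmetry gives $\E|\log \rho(U)-\log \rho(U')|\le2\psi(1)+4$. Jensen's inequality in $U'$ gives the second bound.
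\end{proof}

\section{Passage from functions to entropy}

From now on the family is admissible. In the reverse case, let $u_i$ be the directions of the positive atoms, let $\alpha_i$ be their $\theta$-masses, and let $\nu=\lambda-\sum_i\alpha_i\delta_{u_i}$.

\begin{lemma}\label{lem:connected}
The measure $\lambda$ is not carried by the union of two nonzero complementary subspaces. In the reverse case, the vectors $u_i$ form a basis of $\R^n$.
\end{lemma}

\begin{proof}
Suppose that $\lambda$ is carried by $E_1\cup E_2$, where $\R^n=E_1\oplus E_2$. Isotropy gives $I=K_1+K_2$, with $K_i$ symmetric and with range in $E_i$. Then $K_1$ is the projection onto $E_1$ along $E_2$. Its symmetry forces $E_2=E_1^\perp$, contrary to irreducibility.

Testing $\mathcal C\ge\mathcal P$ on functions supported by the positive atoms shows that the Gram matrix of the $u_i$ is positive definite. The vectors span $\R^n$ because $\sum_i\alpha_iu_i\otimes u_i\ge I$.
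\end{proof}

For a regular vector $X$ in $\R^n$, define
\[
a_X(u)=h(\langle u,X\rangle)-\frac{h(X)}n,\qquad
\Delta(X)=\pm\int_\Omega a_X(u_s)\,d\theta(s),
\]
with the plus sign in the forward case and the minus sign in the reverse case. The function $a_X$ is continuous on $S^{n-1}$ and unchanged by dilations of $X$. The next proof rests on strict rank inequalities, of the kind used for finite families in \cite{Barthe}.

\begin{lemma}\label{lem:coercive}
Let $X$ be regular. In the reverse case, assume also that the variables $\langle u_i,X\rangle$ are independent. Then
\[
\int|a_X|\,d\lambda\le C(\Delta(X)+C).
\]
\end{lemma}

\begin{proof}
Write $a=a_X$ and $\Delta=\Delta(X)$.

Consider first the forward case. If $E$ is a subspace of dimension $j$, with $1\le j\le n-1$, irreducibility gives $\lambda(E)<\int|P_Eu|^2\,d\lambda=j$. By compactness of the Grassmannians, there is $\eta\in(0,1)$ such that
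\[
\lambda\{u:\dist(u,E)\le\eta\}<j-\eta
\]
for all such $E$. Let $q(\tau)=\inf\{t:\lambda\{a\le t\}\ge\tau\}$ for $0<\tau\le n$, so that $\int_0^nq=\Delta$. Put $q_0=\min_{\supp\lambda}a$ and $q_j=q(j-\eta)$ for $1\le j<n$.

We can choose unit vectors $v_0,\dots,v_{n-1}$ successively so that $a(v_j)\le q_j$ and $v_j$ has distance greater than $\eta$ from the span of its predecessors. Subadditivity of entropy gives
\[
\sum_jq_j\ge\sum_ja(v_j)\ge\log|\det(v_0,\dots,v_{n-1})|\ge-C .
\]
Therefore
\[
\Delta':=\sum_{j=0}^{n-1}\int_j^{j+1}(q-q_j)\le\Delta+C .
\]
The integrands are nonnegative, so $\Delta\ge-C$. Since $q\ge q_{j+1}$ on $[j+1-\eta,j+1]$, we also have $q_{j+1}-q_j\le\Delta'/\eta$. Hence $\int|a-q_0|\,d\lambda\le C\Delta'$ and $n|q_0|\le|\Delta|+C\Delta'$. This proves the forward case.

In the reverse case, write $u=\sum_ic_i(u)u_i$, and let $G$ be the Gram matrix of the $u_i$. In these coordinates, isotropy reads
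\[
\operatorname{diag}(\alpha_i)=G^{-1}+\int c(u)\otimes c(u)\,d\nu(u).
\]
Let $J$ be a nonempty proper subset of $\{1,\dots,n\}$, and let $E_J=\operatorname{span}\{u_j:j\in J\}$. Take the $J\times J$ block, multiply by $G_J$, and take the trace. Since $(G^{-1})_J\ge(G_J)^{-1}$,
\[
\sum_{j\in J}(\alpha_j-1)\ge\int\Bigl|\sum_{j\in J}c_j(u)u_j\Bigr|^2d\nu(u)>\nu(E_J).
\]
The last inequality is strict because $\nu$ is not carried by $E_J\cup E_{J^c}$. The total mass of $\nu$ is $\sum_i(\alpha_i-1)$. Passing to complements, we find $\eta\in(0,1/n)$ such that the nonempty sets $J(u)=\{i:|c_i(u)|\ge\eta\}$ satisfy
\begin{equation}\label{eq:rank}
\nu\{u:J(u)\cap J\ne\emptyset\}\ge\sum_{i\in J}(\alpha_i-1)+\eta
\end{equation}
for every nonempty proper $J$.

Put $a_i=a(u_i)$ and $a^*(u)=\max_{i\in J(u)}a_i$. Independence gives $|\sum_ia_i|\le C$ and $a(u)\ge a^*(u)+\log\eta$. Apply \eqref{eq:rank} to $J=\{i:a_i>t\}$ and integrate over $\min_ia_i<t<\max_ia_i$. This yields
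\[
\int a^*\,d\nu-\sum_i(\alpha_i-1)a_i\ge\eta\bigl(\max_ia_i-\min_ia_i\bigr).
\]
As $\Delta=\int a\,d\nu-\sum_i\alpha_ia_i$, we obtain
\[
\int(a-a^*-\log\eta)\,d\nu+\eta\bigl(\max_ia_i-\min_ia_i\bigr)\le\Delta+C .
\]
Both terms are nonnegative. The second, together with $|\sum_ia_i|\le C$, bounds $\max_i|a_i|$. The first then bounds $\int|a|\,d\nu$.
\end{proof}

We combine this with the usual entropy duality; see \cite{CCE}.

\begin{lemma}\label{lem:passage}
If $D(f)<\infty$, there is a regular vector $X$ such that
\[
\int|a_X|\,d\lambda+\int_\Omega\KL(\langle u_s,X\rangle\,\|\,f_s)\,d|\theta|(s)\le C(1+D(f)).
\]
\end{lemma}

\begin{proof}
For regular $X$, write $X_s=\langle u_s,X\rangle$ and $\KL_s=\KL(X_s\|f_s)$. Then $-\E\log f_s(X_s)=h(X_s)+\KL_s$. The densities of the $X_s$ are uniformly bounded, hence so is $\E\log^+f_s(X_s)$. This justifies the use of Fubini's theorem below.

In the forward case, choose $N$ so large that $E=\{|z|\le N,\ 1/N\le F\le N\}$ satisfies $M:=\int_EF\ge\mathcal I(f)/2$. Let $X$ have density $F\mathbf 1_E/M$. The identity $h(X)=\log M-\E\log F(X)$ becomes
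\[
\Delta(X)+\int_\Omega\KL_s\,d\theta=-\log M\le D(f)+\log2 .
\]

In the reverse case, take the variables $\langle u_i,X\rangle$ independent. Give the $i$th one the law of $f_i$ conditioned on $\{|x|\le N,\ f_i\le N\}$, with $N$ so large that $\KL_i\le\log2$ for all $i$. By Jensen's inequality,
\[
D(f)\ge h(X)+\E\log F(X)=\Delta(X)-\sum_i\alpha_i\KL_i+\int_{\{p<0\}}\KL_s\,d|\theta| .
\]
In both cases Lemma~\ref{lem:coercive}, which includes $\Delta(X)\ge-C$, completes the proof.
\end{proof}

\section{One-dimensional estimates}

For a regular real variable $U$, put
\[
\ell(U)=\lfloor h(U)\rfloor,\qquad
\cN(U)=H\bigl(\lfloor e^{-\ell(U)}U\rfloor\bigr).
\]
Thus $\cN(U)$ is the entropy of $U$ at the scale of an interval with about the same differential entropy. We bound it under two different hypotheses on $\psi_U$. In both proofs we dilate $U$ so that $0\le h(U)<1$. Then $\cN(U)=H(\lfloor U\rfloor)$.

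\begin{proposition}\label{prop:frostman}
Let $\pi$ be a probability measure on $[-A,A]^m$ with $\pi(B(x,r))\le Ar^\alpha$ for all $x$ and $r$, where $\alpha>0$. Let $U$ be regular and $K\ge1$. Assume that $\psi_U(-1)\le K$, and that $\max_j\psi_U(t_j)\le K$ for $\pi$-almost every $(t_1,\dots,t_m)$. Then $\cN(U)\le CK$, where $C$ depends only on $m,A,\alpha$.
\end{proposition}

\begin{proof}
All constants in this proof depend only on $m,A,\alpha$. For integers $L\ge2$, consider the compact sets
\[
\Lambda_L=\{t\in[-L,L]:\psi_U(t)\le LK\}.
\]
They contain $0$ and $\pm1$. By Lemma~\ref{lem:psi}, sums, differences, and products of two elements of $\Lambda_L$ lie in $\Lambda_{L'}$, with $L'$ depending only on $L$. So do reciprocals of elements of modulus at least one.

\emph{Step 1: $|\Lambda_L|\ge1/L$ for some constant $L$.} We follow \cite[Lemma~3.2]{OSW}, and give the details because our measure lives on $\R^m$. Choose $N$ with $N\alpha\ge2$ and put $d=mN$. The integral of $|x-y|^{-1}$ against two copies of $\pi^{\otimes N}$ is at most $1+A^N$. By Marstrand's theorem in the form \cite[Theorem~9.7]{Mattila}, some projection of $\pi^{\otimes N}$ onto a line has a density of $L^2$ norm at most $C$. The support of this projection has length at least $c$. After dividing the direction by its largest coordinate and relabeling, we have
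\begin{equation}\label{eq:sum}
|e_1\Lambda_L+\dots+e_d\Lambda_L|\ge c,\qquad e_1=1,\quad|e_i|\le1,
\end{equation}
for a constant $L$.

Suppose that \eqref{eq:sum} holds with $d\ge2$, and call the sumset $\Sigma$. The translates
\[
\Sigma+3Lje_d-\lfloor3Lje_d\rfloor e_1,\qquad 0\le j\le\lceil(2dL+1)/c\rceil,
\]
lie in an interval of length $2dL+1$, so two of them meet. This gives a relation $\sum_ie_ib_i=0$. Each $b_i$ is a difference of two elements of $\Lambda_L$ plus a bounded integer, and $|b_d|\ge3L-2L\ge1$. For $y_i\in\Lambda_L$,
\[
\sum_{i\le d}e_iy_i=\sum_{i<d}e_i\Bigl(y_i-\frac{b_i}{b_d}y_d\Bigr).
\]
Hence \eqref{eq:sum} holds with $d-1$ terms and a larger constant $L$. Repeating this until one term remains proves the claim.

\emph{Step 2: concentration on few intervals.} Fix this $L$, and let $\rho$ and $q_t$ be as in Lemma~\ref{lem:psi}. By \eqref{eq:flat} and Markov's inequality, there is $M=e^{CK}$ such that
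\begin{equation}\label{eq:typical}
\Prob\{\rho(U)>M\ \text{ or }\ q_t(U+tU')<1/M\}\le\tfrac1{10}\qquad(t\in\Lambda_L).
\end{equation}
Put $\kappa=(10LM)^{-3}$. Let $S$ be the union of the intervals $[j,j+1)$, $j\in\Z$, to which $U$ gives probability at most $\kappa$. We claim that $\Prob\{U\in S\}<1/2$.

Suppose not. Put $\rho_0=\rho\mathbf 1_{\{\rho\le M\}}$, $\rho_1=\rho\mathbf 1_S$, and $k_i(y)=\int \rho_i(x+y)\rho_i(x)\,dx$. For $t\in\Lambda_L$, let $\tilde q_t(y)=\int \rho_0(y-tx)\rho_1(x)\,dx$. By \eqref{eq:typical}, $\tilde q_t$ has mass at least $2/5$ on $\{q_t\ge1/M\}$, a set of length at most $M$. The Cauchy--Schwarz inequality gives
\[
\frac4{25M}\le\int\tilde q_t^{\,2}=\int k_0(ty)k_1(y)\,dy .
\]
We have $\int_{-L}^Lk_0(ty)\,dt\le\min\{2LM,1/|y|\}$ and $\int_{-r}^rk_1\le(2r+2)\kappa$. Integration over $t\in\Lambda_L$ therefore gives, for every $r>0$,
\[
\frac4{25LM}\le2LM(2r+2)\kappa+\frac1r .
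\]
This is false for $r=25LM$, which proves the claim.

\emph{Step 3: the entropy bound.} The event $\{U\notin S,\ \rho(U)\le M\}$ has probability at least $2/5$. Let $U_0$ have the law of $U$ conditioned on it, let $\xi$ be uniform on $[0,1)$, and take $U,U_0,\xi$ independent. The density of $U_0$ is at most $5M/2$, and $U_0+\xi$ lies in a set of length at most $2/\kappa$. Thus $h(U_0+\xi)-h(U_0)\le CK$. Concavity of entropy gives $h(U+U_0)-h(U)\le\frac52\psi_U(1)\le5K$. By \eqref{eq:KV},
\[
h(U+\xi)\le h(U+U_0)+h(U_0+\xi)-h(U_0)\le CK .
\]
Given $U+\xi$, the variable $\lfloor U\rfloor$ takes at most two values. Hence
\[
H(\lfloor U\rfloor)\le I(U;U+\xi)+\log2=h(U+\xi)+\log2\le CK .\qedhere
\]
\end{proof}

The second estimate uses Tao's entropy form of Freiman's theorem \cite[Theorem~1.11]{Tao}. It concerns an integer-valued variable $N$ with finite range that satisfies $H(N+N')\le H(N)+K$ for an independent copy $N'$. The theorem provides a variable $Z$, coupled with $N$, such that $H(Z)\le C(K)$ and $N+Z$ is uniform on a set
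\begin{equation}\label{eq:gap}
P=\Bigl\{x_0+\sum_{i=1}^{d-1}n_ir_i:\ n_i\in\Z,\ 0\le n_i<N_i\Bigr\}\subset\Z .
\end{equation}
Here the $N_i$ are positive integers. Allowing $N_i=1$, we may take $d$ to depend only on $K$.

\begin{proposition}\label{prop:transcendental}
For every $K\ge1$ there is a finite set $\mathcal A_K$ of real algebraic numbers with the following property. Let $U$ be regular, and assume that $|t|$, $\psi_U(-1)$, and $\psi_U(t)$ are at most $K$. If $\dist(t,\mathcal A_K)\ge\eta>0$, then $\cN(U)\le C(K,\eta)$.
\end{proposition}

\begin{proof}
In this proof $c$ and $C$ depend only on $K$.

\emph{Step 1: reduction to a progression.} Let $\delta$ be the reciprocal of a large integer, let $N=\lfloor U/\delta\rfloor$, and let $\xi$ be independent and uniform on $[0,1)$. The variable $\delta(N+\xi)$ has the same integer part as $U$, and its density tends to that of $U$ in $L^1$ as $\delta\to0$. By continuity of entropy, we may replace $U$ by it, at the cost of assuming only $|h(U)|\le2$ and $\psi_U(-1),\psi_U(t)\le K+1$. Then $H(N+N')-H(N)\le\psi_U(1)\le C$.

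Take $Z$ and $P$ as in \eqref{eq:gap}, with $(N,Z)$ independent of $\xi$. The variable $V=U+\delta Z$ is uniform on $S=\delta(P+[0,1))$. Adding a discrete variable changes differential entropy by at most the Shannon entropy of that variable. Therefore
\[
c\le|S|\le C,\qquad \psi_V(1)+\psi_V(t)\le C,\qquad H(\lfloor U\rfloor)\le H(\lfloor V\rfloor)+C .
\]
It suffices to cover $S$ by $C(K,\eta)$ unit intervals.

For $y\in\R$, define
\[
\|y\|=\min\Bigl\{\max\Bigl(|x|,\frac{|n_1|}{N_1},\dots,\frac{|n_{d-1}|}{N_{d-1}}\Bigr):
\ y=\delta\Bigl(x+\sum_in_ir_i\Bigr),\ x\in\R,\ n_i\in\Z\Bigr\}.
\]
This function is even and subadditive. It lies between a positive multiple of $|y|$ and $|y|/\delta$. Let $B_r=\{y:\|y\|\le r\}$. Then $S-S\subset B_1$, and $B_1$ is covered by $3^d$ translates of $S$. Subdividing a cube shows that, for $0<r\le r'$,
\begin{equation}\label{eq:cover}
B_{r'}\text{ is a union of at most }(3r'/r)^d\text{ sets of }\|\cdot\|\text{-diameter at most }r .
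\end{equation}
In particular, $|B_r|\le Cr^d$ for $r\ge1$.

\emph{Step 2: a small ball has no long gaps.} For $0\le j\le d+1$, Lemma~\ref{lem:psi} gives $h(V+t^jV')\le C$. Every regular density $q$ satisfies $\int q^2\ge e^{-h(q)}$. The density $k$ of $V-V'$ is at most $\mathbf 1_{B_1}/|S|$. Hence
\[
c\le\int k(y)k(t^jy)\,dy\le C|T_j|,\qquad T_j=\{y\in B_1:t^jy\in B_1\}.
\]
Fix an integer $Q=Q(K)$ with $Q|T_j|>|B_2|$ for all these $j$, and let $x\in B_{1/Q}$ be positive. The sets $T_j+ix$, $0\le i\le Q$, lie in $B_2$, so two of them meet. Thus there is an integer $1\le q_j\le Q$ with $\|q_jt^jx\|\le2$.

Consider the $M^{d+2}$ polynomials $\Pi(z)=\sum_{j=0}^{d+1}a_jq_jz^j$ with integers $0\le a_j<M$. They satisfy $\|\Pi(t)x\|\le CM$ and $|\Pi(t)|\le CM$. By \eqref{eq:cover}, they fall into at most $CM^{d+1}$ classes such that the difference $\Pi$ of two members of one class satisfies
\[
\|\Pi(t)x\|\le1/Q,\qquad|\Pi(t)|\le1/2 .
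\]
For $M=M(K)$ large, some class has two members. Their difference is a nonzero integer polynomial of degree at most $d+1$, with coefficients bounded by $MQ$.

Let $\mathcal A_K$ be the set of real roots of all nonzero integer polynomials with these bounds. If $|t|\le K$ and $\dist(t,\mathcal A_K)\ge\eta$, each of them satisfies $|\Pi(t)|\ge1/L$, where $L=L(K,\eta)\ge2$. We have shown that
\begin{equation}\label{eq:nogap}
0<x\in B_{1/Q}\quad\Longrightarrow\quad B_{1/Q}\cap[x/L,x/2]\ne\emptyset .
\end{equation}

\emph{Step 3: the small ball is bounded.} Fix a positive $x\in B_{1/Q}$. For $j\ge0$, put $I_j=(2^{-j-1}x,2^{-j}x]$ and $w_j=\inf_{y\in I_j}\|y\|>0$. Choose $y_j\in I_j$ with $\|y_j\|\le2w_j$. Iterating \eqref{eq:nogap} gives a point of $B_{1/Q}$ in $[2^{-j}x/L,2^{-j}x]$. Its largest integer multiple not exceeding $2^{-j}x$ lies in $I_j$. Hence $w_j\le L$. Doubling gives $w_j\le2w_{j+1}$.

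Fix $\tau>0$ and consider the indices with $\tau<w_j\le2\tau$. If $i\ge j+2$ are two of them, then $y_j-y_i\in I_j\cup I_{j+1}$, so $\|y_j-y_i\|>\tau/2$. All the corresponding points lie in $B_{4\tau}$. By \eqref{eq:cover}, there are at most $24^d$ such indices of each parity. Summing over $\tau=L/2,L/4,\dots$ gives
\[
\sum_{j\ge0}\|y_j\|\le CL .
\]
The greedy algorithm writes each $y\in[0,x]$ as $\sum_ja_jy_j$ with $a_j\in\{0,1,2,3\}$. The remainders tend to zero in $\R$, hence also in $\|\cdot\|$. Thus $[0,x]\subset B_{CL}$, and comparison of lengths gives $x\le CL^d$.

Consequently $B_{1/Q}\subset[-CL^d,CL^d]$. By \eqref{eq:cover}, $S$ is covered by $(3Q)^d$ translates of this interval.
\end{proof}

\section{Conditioning and the lower bounds}

We now return to $\R^n$. The following proposition splits at least half of the law of $X$ into pieces that are, on average, within controlled relative entropy of uniform measures on balls.

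\begin{proposition}\label{prop:decomposition}
Assume that the family is admissible and not algebraic. There is a function $\Phi:[1,\infty)\to[1,\infty)$ with the following property. Let $X$ be regular and $\int|a_X|\,d\lambda\le K$, where $K\ge1$. Then there are a countably valued function $W$ of $X$, a set $\mathcal W$ of its values with $\Prob\{W\in\mathcal W\}\ge1/2$, and Euclidean balls $B_w$, $w\in\mathcal W$, such that $X\in B_w$ on $\{W=w\}$ and
\begin{equation}\label{eq:decomposition}
H(W)+\sum_{w\in\mathcal W}\Prob\{W=w\}\bigl(\log|B_w|-h(X^w)\bigr)\le\Phi(K).
\end{equation}
Here $X^w$ denotes $X$ conditioned on $\{W=w\}$, and every summand is nonnegative. If $\lambda$ has a part of positive dimension, one may take $\Phi(K)=CK$.
\end{proposition}

\begin{proof}
The statement is invariant under dilations, so assume $h(X)=0$.

\emph{Step 1: choice of coordinates.} Suppose first that $\lambda$ is not purely atomic. Let $\lambda_0$ be the measure in \eqref{eq:frostman} if there is one, and the nonatomic part of $\lambda$ otherwise. Let $E_0$ be a subspace of least dimension $m$ with $\lambda_0(E_0)>0$, and restrict $\lambda_0$ to it. Then $m\ge2$, and $\lambda_0$ vanishes on proper subspaces of $E_0$.

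Choose a basis $v_1,\dots,v_m$ of $E_0$ in $\supp\lambda_0$, and complete it within $\supp\lambda$ to a basis of $\R^n$. Write $u=\sum_ic_i(u)v_i$. Choose $u^*\in\supp\lambda_0$ with $c_1(u^*)\cdots c_m(u^*)\ne0$. Join distinct indices $i,j$ if $c_i(u)c_j(u)\ne0$ for some $u\in\supp\lambda$. This graph is connected by Lemma~\ref{lem:connected}. Fix a spanning tree $\mathcal T$ and, for each edge $e$, a vector $u_e\in\supp\lambda$ that produces it.

Fix small neighborhoods of the vectors $v_i,u_e,u^*$. Take them so small that, as these vectors move in their neighborhoods, the determinant of the basis and the coordinates required above to be nonzero keep their signs and stay away from zero. By Markov's inequality, we may move each $v_i$ and $u_e$ in its neighborhood to a point where $|a_X|\le CK$, keeping $v_1,\dots,v_m$ in $E_0$. Let $\pi$ be the normalized restriction of $\lambda_0$ to the neighborhood of $u^*$. Then $\int|a_X|\,d\pi\le CK$.

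Proceeding along the tree, multiply the $v_i$ by scalars of modulus between $c$ and $C$ so that
\begin{equation}\label{eq:tree}
c_i(u_e)=-c_j(u_e)\qquad\text{for }e=\{i,j\}\in\mathcal T .
\end{equation}
Put $t_j(u)=c_j(u)/c_1(u)$ for $2\le j\le m$. On $\supp\pi$ we have $c\le|t_j|\le C$, and $u\mapsto(t_2(u),\dots,t_m(u))$ is bi-Lipschitz. The basis depends on $X$, but the measure $\pi$ and all these constants do not.

If $\lambda$ is purely atomic, choose the $v_i$ and $u_e$ among its atoms, independently of $X$. They automatically satisfy $|a_X|\le CK$. Rescale the basis to obtain \eqref{eq:tree}. Since the family is not algebraic, some atom $u^*$ has two nonzero coordinates with transcendental ratio. Number them $1$ and $2$, and put $m=2$, $t_2=c_2/c_1$, and $\pi=\delta_{u^*}$.

In all cases there is a finite function $\Phi_1$, independent of $X$, such that for regular $U$ and $K'\ge1$,
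\begin{equation}\label{eq:scalar}
\psi_U(-1)+\sum_{j=2}^m\int\psi_U(t_j(u))\,d\pi(u)\le K'
\quad\Longrightarrow\quad\cN(U)\le\Phi_1(K').
\end{equation}
Indeed, $\max_j\psi_U(t_j(u))\le2K'$ on a set of $\pi$-measure at least $1/2$. Under \eqref{eq:frostman}, apply Proposition~\ref{prop:frostman} to the image under $(t_2,\dots,t_m)$ of $\pi$ conditioned on this set. This gives $\Phi_1(K')=CK'$. In the atomic case, apply Proposition~\ref{prop:transcendental} to the fixed transcendental number $t_2(u^*)$.

In the remaining case, for each real $a$ the set $\{u\in\supp\pi:|t_2(u)-a|<\eta\}$ lies within $C\eta$ of a hyperplane of $E_0$. By compactness, the $\pi$-measure of the $C\eta$-neighborhood of such a hyperplane tends to zero with $\eta$, uniformly in the hyperplane. For some $\eta=\eta(K')>0$, our set of measure at least $1/2$ therefore contains a point with $\dist(t_2(u),\mathcal A_{CK'})\ge\eta$. Proposition~\ref{prop:transcendental} applies again.

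\emph{Step 2: the conditional laws.} Put $Y_i=\langle v_i,X\rangle$ and $Y=(Y_1,\dots,Y_n)$. Then $|h(Y)|\le C$ and $|h(Y_i)|\le CK$. Subadditivity gives
\begin{equation}\label{eq:blocks}
|h(Y_I\mid Y_J)|\le CK\qquad\text{for disjoint sets of indices }I,J .
\end{equation}
Write $Y_{-i}$ for the coordinates other than $Y_i$. Let $U_i^y$ have the law of $Y_i$ given $Y_{-i}=y_{-i}$. If $i\ne j$, and $c_i=c_i(u)$ and $c_j=c_j(u)$ have modulus between $c$ and $C$, we claim that
\begin{equation}\label{eq:bsg}
\E\,\dR(c_iU_i^Y,-c_jU_j^Y)\le3a_X(u)+CK .
\end{equation}

We use the coupling of \cite[Theorem~3.1]{Tao}. It matters here that the laws $U_i^y$ do not depend on $u$. Put $A=c_iY_i$ and $B=c_jY_j$. Given $Y$, let $A'$ and $B'$ be independent, with the laws of $c_iU_i^Y$ and $c_jU_j^Y$, and put $S=A'+B'$. Let $h_*$ denote entropy conditioned on the coordinates of $Y$ other than $Y_i,Y_j$. Given those coordinates, $(A',B)$ and $(A,B')$ have the same law as $(A,B)$. By \eqref{eq:blocks},
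\[
h_*(A,B,A',B')=h_*(A,B)+h_*(A\mid B)+h_*(B\mid A)\ge-CK .
\]
The variables are bounded, so all entropies below are finite. Since $S=(A'+B)+(A+B')-(A+B)$, changes of variables of determinant $\pm1$ give
\begin{align*}
h_*(A,B,A',B')&=h_*(S,A'+B,A+B',A')\\
&\le h_*(A+B,A'+B,A+B')+h_*(A'\mid S)\\
&\le3h_*(A+B)+h_*(A)+h_*(B)-h_*(S).
\end{align*}
Now $h_*(A+B)=h_*(\langle u,X\rangle)\le a_X(u)$. Thus $h(S\mid Y)\le h_*(S)\le3a_X(u)+CK$. By \eqref{eq:blocks}, $h(A'\mid Y)$ and $h(B'\mid Y)$ are at least $-CK$. This proves \eqref{eq:bsg}.

Define
\[
\Gamma(y)=1+\sum_{\{i,j\}\in\mathcal T}\dR(U_i^y,U_j^y)
+\sum_{j=2}^m\int\dR\bigl(U_1^y,-t_j(u)U_j^y\bigr)\,d\pi(u).
\]
By \eqref{eq:tree} and \eqref{eq:bsg}, $\E\Gamma(Y)\le C_1K$. The triangle inequality gives $\dR(U_i^y,U_j^y)\le2\Gamma(y)$ for all $i,j$, including $i=j$. It also gives
\[
\dR(U_i^y,-t_jU_i^y)\le\dR(U_1^y,-t_jU_j^y)+4\Gamma(y).
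\]
Hence each $U_i^y$ satisfies the hypothesis of \eqref{eq:scalar} with $K'=C\Gamma(y)$. The event $\mathcal G=\{\Gamma(Y)\le2C_1K\}$ has probability at least $1/2$, and on it
\[
\cN(U_i^Y)\le\Psi:=\Phi_1(CK)\qquad(1\le i\le n).
\]

\emph{Step 3: the partition.} Put $L_i=\ell(U_i^Y)$, which is a function of $Y_{-i}$. We have $|L_i-L_j|\le5\Gamma(Y)$, so $H(L_j-L_i)\le CK$. Let $N_i=\lfloor e^{-L_i}Y_i\rfloor$ if $\cN(U_i^Y)\le\Psi$, and $N_i=0$ otherwise. Then $H(N_i\mid Y_{-i})\le\Psi$.

Let $W=(L_j,N_j)_{j\le n}$ on $\mathcal G$, and let $W$ take one additional value off $\mathcal G$. Let $\mathcal W$ be the set of values taken with positive probability on $\mathcal G$. For each $i$, the variable $W$ is determined by $Y_{-i}$, $\mathbf 1_{\mathcal G}$, $N_i$, and the differences $L_j-L_i$. Therefore $H(W\mid Y_{-i})\le\Psi+CK$. The chain rule and \eqref{eq:blocks} give
\[
H(W)=\sum_iI(W;Y_i\mid Y_{<i})
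\le\sum_i\bigl(I(Y_{>i};Y_i\mid Y_{<i})+H(W\mid Y_{-i})\bigr)\le n\Psi+CK .
\]

For $w\in\mathcal W$, the event $\{W=w\}$ confines $X$ to a ball $B_w$ of radius $C\max_ie^{L_i}$. On this event, $\log|B_w|\le\sum_ih(U_i^Y)+C\Gamma(Y)$. Let $\rho$ be the density of $Y$. The sum in \eqref{eq:decomposition} is then at most
\[
H(W)+CK+\E\Bigl(\log\rho(Y)+\sum_ih(U_i^Y)\Bigr)_+ .
\]
In terms of conditional densities, the expression in parentheses equals
\[
\sum_i\bigl(\log\rho(Y_i\mid Y_{-i})+h(U_i^Y)\bigr)
+\sum_i\log\frac{\rho(Y_i\mid Y_{<i})}{\rho(Y_i\mid Y_{-i})}.
\]
Since $\psi_{U_i^y}(1)\le4\Gamma(y)$, the bound \eqref{eq:flat} shows that each term of the first sum has $L^1$ norm at most $CK$. Each ratio in the second sum has mean at most one, hence so does the positive part of its logarithm. This proves \eqref{eq:decomposition} with $\Phi(K)=2n\Psi+CK$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:linear} and~\ref{thm:qual}]
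Let $D(f)\le D_0<\infty$. Take $X$ from Lemma~\ref{lem:passage}, and apply Proposition~\ref{prop:decomposition} with $K=C(1+D_0)$. Let $b_w$ and $\sigma_w$ be the center and radius of $B_w$. Then
\[
\KL\bigl(X^w\,\|\,N(b_w,\sigma_w^2I)\bigr)\le\log|B_w|-h(X^w)+C .
\]
With $X_s^w=\langle u_s,X^w\rangle$, we also have
\[
\sum_w\Prob\{W=w\}\KL(X_s^w\|f_s)=\KL(X_s\|f_s)+I(X_s;W)\le\KL(X_s\|f_s)+H(W).
\]
All these relative entropies are nonnegative, and $\Prob\{W\in\mathcal W\}\ge1/2$. Hence some $w\in\mathcal W$ satisfies
\[
\KL\bigl(X^w\,\|\,N(b_w,\sigma_w^2I)\bigr)+\int_\Omega\KL(X_s^w\|f_s)\,d|\theta|(s)\le C(K+\Phi(K)).
\]
For any three densities, Jensen's inequality gives
\[
-2\log\int\sqrt{\rho_1\rho_2}\le\KL(\rho\|\rho_1)+\KL(\rho\|\rho_2).
\]
Apply this with $\rho$ the density of $X_s^w$, $\rho_1=f_s$, and $\rho_2=\varphi_{\langle u_s,b_w\rangle,\sigma_w}$. Relative entropy decreases under projection, so $R(f)\le C(K+\Phi(K))$. This proves Theorem~\ref{thm:linear} and \eqref{eq:qual}.

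The failure of \eqref{eq:qual} for algebraic families with finitely supported $\lambda$ is the case $m=0$ of Theorem~\ref{thm:examples}(iii), proved below.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Let $X$ be uniform on $E$, and put $J=\int\log|\langle u_s,E\rangle|\,d\theta$. Then $\Delta(X)\le J$. By Lemma~\ref{lem:coercive}, Proposition~\ref{prop:decomposition} applies with $K=C(J+C)\ge1$. Here $h(X^w)=\log\Prob\{W=w\}\le0$. Hence some $w\in\mathcal W$ has $\Prob\{W=w\}\ge e^{-CK}$ and $|B_w|\le e^{CK}$. Covering $B_w$ by unit balls gives $\sup_x|E\cap B(x,1)|\ge e^{-CK}$, which is the assertion.
\end{proof}

\section{Arithmetic examples}

Fix a basis $v_1,\dots,v_n$ of $\R^n$, with $v_i$ a multiple of $u_i$ in the reverse case. Write $u_s=\sum_ic_i(s)v_i$. For a finite set $A\subset\R$, put
\[
A_s=c_1(s)A+\dots+c_n(s)A .
\]
Then $\#A\le\#A_s\le(\#A)^n$.

\begin{lemma}\label{lem:thicken}
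If $\#A\ge2$, there is an input $f$ with
\[
R(f)\ge\log\#A,\qquad D(f)\le C+\int_\Omega\log\frac{\#A_s}{\#A}\,d|\theta|(s).
\]
\end{lemma}

\begin{proof}
Put $\beta_s=\sum_i|c_i(s)|$, so that $c\le\beta_s\le C$. For small $\delta>0$, let $\tilde f_s$ be the average over $a\in A_s$ of the uniform densities on $[a-\beta_s\delta,a+\beta_s\delta]$. Set $f_s=\tilde f_s$ if $p(s)>0$, and $f_s=(\tilde f_s+\varphi_{0,1})/2$ if $p(s)<0$. The set
\[
E=\{z:\langle v_i,z\rangle\in A+[-\delta,\delta]\text{ for all }i\}
\]
has measure comparable to $(\delta\#A)^n$. On $E$ we have $f_s(\langle u_s,z\rangle)\ge c/(\delta\#A_s)$ for every $s$.

In the forward case, integrate this bound over $E$. In the reverse case, $F$ vanishes off $E$, and the densities of the positive atoms are at most $C/(\delta\#A)$. In both cases the powers of $\delta\#A$ cancel because $\theta(\Omega)=n$. This gives the bound on $D(f)$.

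Fix $s$ with $p(s)>0$, and let $\tau$ be the least gap in $A_s$. A Gaussian density is at most $1/\tau$ at distance at least $\tau/4$ from its center. For small $\delta$, at most one of the intervals carrying $f_s$ comes closer to that center. Applying the Cauchy--Schwarz inequality on this interval gives
\begin{equation}\label{eq:affinity}
\sup_{a,\sigma}\int\sqrt{f_s\varphi_{a,\sigma}}\le(\#A_s)^{-1/2}+(2\beta_s\delta\#A_s/\tau)^{1/2}.
\end{equation}
By Fatou's lemma, $\liminf_{\delta\to0}R(f)\ge\theta\{p>0\}\log\#A\ge n\log\#A$. It remains to take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
In each part, $r_j$ is $\log\#A$ for a suitable set $A$. Part (i) follows from Lemma~\ref{lem:thicken} and $\#A_s\le(\#A)^n$.

For (iii), we may replace the field by a finitely generated subfield $\F$, which can only decrease $m$. Choose the basis among multiples of the directions, so that each vector $(c_i(s))_i$ is a real multiple of an element of $\F^n$. These multiples do not affect $\#A_s$, so we may disregard them. Let $\tau_1,\dots,\tau_m$ be a transcendence basis of $\F$, and let $\zeta_1,\dots,\zeta_k$ be a basis of $\F$ over $\mathbb Q(\tau_1,\dots,\tau_m)$.

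Following \cite{KLaba}, let $A(d,N)$ consist of the numbers $\sum_l\Pi_l(\tau_1,\dots,\tau_m)\zeta_l$, where each $\Pi_l$ has degree less than $d$ in each variable and integer coefficients in $[-N,N]$. Then $\#A(d,N)=(2N+1)^{kd^m}$. Clear denominators in the finitely many products $c_i(s)\zeta_l$. This gives a nonzero $q\in\Z[\tau_1,\dots,\tau_m]$ and an integer $C_0$ such that
\[
q\sum_ic_i(s)A(d,N)\subset A(d+C_0,C_0N)
\]
for all $d$ and $N$. For $A=A(d,2^d)$ we obtain $\log\#A\ge cd^{m+1}$ and $\log(\#A_s/\#A)\le Cd^m$. Lemma~\ref{lem:thicken} proves (iii).

For (ii), fix the basis and let $\varepsilon>0$. Finitely many atoms carry all but $\varepsilon$ of the mass of $\lambda$. Apply the preceding construction to the field generated by their coordinates, and use $\#A_s\le(\#A)^n$ for the other directions. This gives
\[
D(f)\le\bigl(n\varepsilon+o(1)\bigr)\log\#A\qquad\text{as }d\to\infty .
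\]
A diagonal sequence with $\varepsilon\to0$ proves (ii).

For (iv), let $t=\sum_j\varepsilon_j2^{-k_j}$, where the $\varepsilon_j$ are independent fair bits and the integers $1=k_1<k_2<\cdots$ are chosen below. Take two copies of this probability space, carrying the directions
\[
\frac{(1,t)}{\sqrt{1+t^2}}\qquad\text{and}\qquad\frac{(-t,1)}{\sqrt{1+t^2}} .
\]
With $p=1$, this is an admissible forward family with nonatomic $\lambda$.

For the reverse family, take $p=-1$ on these two copies, and add two unit atoms with $p=1/2$ in the coordinate directions. This family is again isotropic and irreducible. Given $\phi\in L^2(\mu)$, let $a\in\R^2$ be its pair of values at the atoms, and put $w=\int_{\{p<0\}}\phi(s)u_s\,d\mu$. Then $|w|^2\le\int_{\{p<0\}}\phi^2\,d\mu$, and so
\[
\langle(\mathcal C-\mathcal P)\phi,\phi\rangle\ge|a+w|^2-\tfrac12|a|^2+|w|^2=\tfrac12|a+2w|^2\ge0 .
\]
Thus the reverse family is admissible.

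Suppose that $k_1,\dots,k_j$ have been chosen. Put $Q=2^{k_j}$ and $A=\{1,\dots,N\}$, with $N>j$. Repeat the proof of Lemma~\ref{lem:thicken} in the standard basis. On the nonatomic part, replace $\beta_s$ by $3$ and $A_s$ by
\[
A_s'=(1+t^2)^{-1/2}\bigl(Q^{-1}\Z\cap[-2N,2N]\bigr).
\]
These sets have between $N$ and $5QN$ points, and gaps at least $1/(2Q)$. By \eqref{eq:affinity}, there is $\delta$, depending only on $N$ and $Q$, for which $R(f)\ge\log N$.

Now take $k_{j+1}$ so large that $2^{1-k_{j+1}}\le\delta/N$. Whatever the later choices, $t$ is within $\delta/N$ of a point of $Q^{-1}\Z\cap[0,1]$. Hence $\langle u_s,E\rangle\subset A_s'+[-3\delta,3\delta]$, and the proof of the lemma gives $D(f)\le C+2\log(5Q)$ with an absolute constant $C$. This bound does not involve $N$. Choosing $N$ at the start of the step so that $\omega(\log N)\ge C+2\log(5Q)$ proves (iv).
\end{proof}

\end{document}
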